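# Marginal Gradients of a Sinkhorn Layer Need $\tilde\Theta(n^{5/3})$ Saved Bits at Constant Additive Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Implicit differentiation reduces the memory of an $n\times n$ Sinkhorn layer to a single transport plan. We determine how much further the saved state can be reduced, in the worst case over general cost matrices and loss gradients with entries in $[-1,1]$. Let $n^{-1/2}\le\varepsilon\le1$, and suppose that the backward pass has no further access to the cost matrix or the plan. Estimating the gradients of the marginals with root-mean-square error $\varepsilon$ per coordinate then requires $\Omega(n^{5/3}\varepsilon^{-2/3})$ saved bits. We match this bound up to a factor of $\log n$ with an unbiased estimator, whose size does not depend on the regularization or on the smallest entry of the plan. The lower bound holds already for uniform marginals and loss gradients of rank two, and it extends to a trade-off between memory and recomputation. In contrast, $\Omega(n^2)$ bits are necessary at small constant error if the scheme is deterministic or must return the gradient of the cost matrix.

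## 1. Introduction

During training, a network layer has to keep some state from its forward pass until the gradient of the loss arrives. For Sinkhorn layers this state is a well-known bottleneck. Eisenberger et al. [7] derive an implicit backward pass that accepts any loss and any cost matrix, and that differentiates both the cost and the marginals. It keeps only the transport plan, which amounts to $O(n^2)$ numbers for any number of Sinkhorn iterations.

Is this the limit? For the gradient of the cost matrix one expects so, since the output has $n^2$ entries. When only the marginals are learned, the answer is less clear. Their gradients consist of $2n$ numbers, and these solve a linear system in a graph Laplacian. Laplacians have sparsifiers of nearly linear size [17], which suggests that nearly linear memory might suffice for a fixed accuracy.

We show that the correct exponent is $5/3$. The reason is that the backward pass integrates the loss gradient along paths in the plan. With $D$ disjoint paths of length about $n/D$, a bounded loss gradient can create $D$ independent signals of size about $n/D$. Each of the remaining rows can average these signals with its own $D$ signs. The averages fluctuate by about $n/D^{3/2}$, so all $nD$ signs matter until $D\approx(n/\varepsilon)^{2/3}$. We prove that no plan is substantially harder than this one.

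Our contributions, for loss gradients with entries in $[-1,1]$ and root-mean-square error $\varepsilon\in[n^{-1/2},1]$, are the following:

1. Any scheme for the marginal gradients that saves $M$ bits and later looks up $T$ entries of the cost or the plan satisfies $M+n\log n=\Omega(\min\{n^{5/3}\varepsilon^{-2/3},\,n^3/T\})$ (Theorem 7).
2. For every positive plan, $O(n^{5/3}\varepsilon^{-2/3}\log n)$ bits suffice for unbiased marginal gradients, without any look-ups (Theorem 5).
3. At small constant error, $M+T=\Omega(n^2)$ for deterministic schemes, and for all schemes that estimate the cost gradient in the $\ell_1$ norm (Theorem 8).

## 2. Related work

Entropic optimal transport entered machine learning through the work of Cuturi [5]. Luise et al. [13] compute implicit gradients of the marginals for a transport loss. That loss is already known during the forward pass, so its gradient can be computed at once and stored in $O(n)$ numbers. For costs generated by point clouds, methods such as FlashSinkhorn [19] avoid storing the plan by recomputing its entries. Our question arises in the general setting of [7], where neither the loss nor the cost has special structure. Pauwels and Vaiter [15] study the convergence of unrolled derivatives, which is a separate issue. We know of no earlier subquadratic upper bound or superlinear lower bound on the saved state for marginal gradients in this setting. Table 1 gives an overview.

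Trading variance for memory is the idea of randomized automatic differentiation [14]. For Laplacians, spectral sparsifiers [17] and quadratic-form sketches [1, 9] have nearly linear size, but they guarantee relative accuracy in energy. Our lower bound shows that no representation of that size gives constant additive accuracy for the gradients.

We borrow several techniques. The closest lower bound is the $\Omega(n^3)$ trade-off of Chakraborty, Kamma and Larsen [3] for Boolean matrix-vector products. Like them, we hide one informative entry in each block and run many queries against one saved state. The difficulty of estimating a sum of $D$ signs to within $o(\sqrt D)$ is familiar from the Gap-Hamming problem [2, 8]. Our estimator samples by effective resistance [17] and shortens random walks with random terminals [6]. Ordering the vertices along an acyclic flow is a classical device [10], and arguments based on grouping electrical potentials also appear in [4]. Our finite-precision encoding follows Vavasis [18] in using a maximum-weight basis.

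| Source | Gradient | Scheme | Saved state |
|---|---|---|---|
| Eisenberger et al. [7] | cost and marginals | exact | $O(n^2)$ numbers |
| Theorem 8 | cost | randomized | $\Omega(n^2)$ bits |
| Theorem 8 | marginals | deterministic | $\Omega(n^2)$ bits |
| Theorem 7 | marginals | randomized | $\Omega(n^{5/3})$ bits |
| Theorem 5 | marginals | randomized, unbiased | $O(n^{5/3}\log n)$ bits |

**Table 1. Overview of memory bounds.** Our entries refer to a small constant error, bounded loss gradients and no look-ups.

## 3. Background

**Sinkhorn operator.** Let $C\in\mathbb R^{n\times n}$, let $a,b$ be positive probability vectors, and let $\lambda>0$. The plan $P=S_\lambda(C,a,b)$ minimizes
$$\langle P,C\rangle+\lambda\sum_{i,j}P_{ij}(\log P_{ij}-1)$$
among nonnegative matrices with marginals $a,b$. Its entries are positive. Conversely, every positive matrix $P$ with these marginals is the plan of the cost $C=-\lambda\log P$.

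**Implicit gradients.** Write $G=\nabla_P\ell$ for the gradient of the loss. By [7, Algorithm 1 and Theorem 4], the gradients $u=\nabla_a\ell$ and $v=\nabla_b\ell$ solve
$$\sum_jP_{ij}(G_{ij}-u_i-v_j)=0\quad\forall i,\qquad \sum_iP_{ij}(G_{ij}-u_i-v_j)=0\quad\forall j, \tag{1}$$
and
$$(\nabla_C\ell)_{ij}=-\lambda^{-1}P_{ij}(G_{ij}-u_i-v_j). \tag{2}$$
The solution of (1) is unique up to shifts $(u+c\mathbf 1,v-c\mathbf 1)$. As in [7], we fix $v_n=0$.

**Electrical networks.** Let $V$ consist of the $n$ rows and $n$ columns, and let $o$ be the last column. Each entry $e=(i,j)$ is an edge of conductance $P_e$, oriented from row $i$ to column $j$. The Laplacian is
$$(L\phi)(y)=\sum_{y'\sim y}P_{yy'}\bigl(\phi(y)-\phi(y')\bigr).$$
For $o\in Z\subseteq V$ and $s\in V$, let $\phi_s^Z$ be the function that vanishes on $Z$ and satisfies $L\phi_s^Z=\delta_s$ on $V\setminus Z$. Its electrical flow is
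$$f_s^Z(i,j)=P_{ij}\bigl(\phi_s^Z(i)-\phi_s^Z(j)\bigr).$$
Consider the random walk from $s$ that chooses edges in proportion to their conductances. Let $\mu_s^Z(z)$ be the probability that the first vertex of $Z$ it visits is $z$. We use the standard facts [12, Chapter 2]
$$0\le\phi_s^Z\le\phi_s^Z(s),\qquad L\phi_s^Z=\delta_s-\sum_{z\in Z}\mu_s^Z(z)\delta_z. \tag{3}$$
For $s\in Z$, the potential and the flow are zero. We omit the superscript when $Z=\{o\}$. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are always entrywise.

## 4. Method

### 4.1. Problem formulation

An *$(M,T)$-scheme* consists of two procedures.

- The forward procedure sees $(C,a,b,\lambda)$, but not $G$. It saves a string of $M$ bits.
- The backward procedure sees this string, $G$ and $(a,b,\lambda)$. It may adaptively look up $T$ positions $(i,j)$, each of which reveals $C_{ij}$ and $P_{ij}$. It then returns a gradient estimate.

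Both procedures have unlimited computing power and may share a random seed that is independent of the inputs. Look-ups model the recomputation of entries, and $T=0$ means that all retained information about the cost is counted in $M$.

We call a scheme *$\varepsilon$-accurate* if, for every input and every $G$ with $\|G\|_\infty\le1$, its estimate $\hat u$ satisfies
$$\mathbb E\,\min_{c\in\mathbb R}\frac1n\|\hat u-u-c\mathbf 1\|_2^2\le\varepsilon^2. \tag{4}$$
This requirement is deliberately weak: it concerns one marginal, averages over coordinates and ignores constant offsets. Our estimator will control every coordinate of both $u$ and $v$.

### 4.2. Backward pass via electrical flows

We collect the gradients in the function $x=(u,-v)$ on $V$. The first step expresses each value of $x$ through a flow and the values on a set $Z$ of *landmarks*. All proofs are in Appendix A.

**Lemma 1.** *For $o\in Z\subseteq V$ and $s\in V$,*
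$$x(s)=\langle f_s^Z,G\rangle+\sum_{z\in Z}\mu_s^Z(z)\,x(z).$$
*In particular, $x(s)=\langle f_s,G\rangle$.*

A flow with a small $\ell_1$ norm can be replaced by a few sampled edges. Random landmarks make the flows $f_s^Z$ small in this sense. For the flows $f_z$ of the landmarks themselves, we use one common sample with the weights
$$\pi_e=n^{-2}+|f_i(e)|+|f_j(e)|,\qquad e=(i,j).$$

**Lemma 2.** *For every $s\in V$:*

*(a) $|f_s(e)|\le\pi_e$ for all $e$, and $\sum_e\pi_e=2n$.*

*(b) $\|f_s^Z\|_1\le2n$ for every $Z\ni o$. If $Z$ consists of $o$ and $k$ independent uniform vertices, then $\mathbb E\|f_s^Z\|_1^2\le8n^2/k^2$.*

The flows $f_z$ can have $\ell_1$ norm of order $n$. The key observation is that removing the same few edges makes all of them small. Let every row and every column mark its $k$ largest entries, with ties broken arbitrarily. An edge is *heavy* if it is marked and *light* otherwise.

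**Lemma 3 (Light edges).** *Let $k$ be even with $2\le k\le n$. For every positive $P$ and every $s\in V$,*
$$\sum_{e\ \mathrm{light}}|f_s(e)|\le\frac{20n}{k}.$$

### 4.3. Algorithm

The three lemmas lead to the following estimator.

> **Algorithm 1: Compressed Sinkhorn backward pass**
>
> **Forward.** Input: $P$ and an even $k$ with $2\le k\le n$.
>
> 1. Let $Z$ consist of $o$ and $k$ independent uniform vertices. Save $\phi_z$ for $z\in Z$, and $\mu_s^Z$ for $s\in V$.
> 2. For each $s\notin Z$, draw $k$ independent edges $e_{s,1},\dots,e_{s,k}$ with probabilities proportional to $|f_s^Z(e)|$. Save the edges, the signs of the flow on them, and $\|f_s^Z\|_1$.
> 3. Draw $2nk$ independent edges with probabilities $\pi_e/(2n)$, and let $N_e$ count the draws of $e$. Set $\omega_e=1$ for heavy edges and $\omega_e=N_e/(k\pi_e)$ for light edges. Save the nonzero products $\omega_eP_e$.
>
> **Backward.** Input: $G$.
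>
> 4. For $z\in Z$, set $\tilde x(z)=\sum_e\omega_ef_z(e)G_e$.
> 5. For $s\in V$, set
> $$\hat x(s)=\frac{\|f_s^Z\|_1}{k}\sum_{t=1}^k\operatorname{sgn}\bigl(f_s^Z(e_{s,t})\bigr)G_{e_{s,t}}+\sum_{z\in Z}\mu_s^Z(z)\tilde x(z),$$
> where the first term is zero for $s\in Z$.
> 6. Return $(\hat u,\hat v)$, where $\hat x=(\hat u,-\hat v)$.

**Theorem 4.** *For every positive $P$, every $G$ with $\|G\|_\infty\le1$, and every $s\in V$,*
$$\mathbb E\,\hat x(s)=x(s),\qquad \operatorname{Var}\hat x(s)\le\frac{28n^2}{k^3}.$$

*Proof sketch.* By Lemma 2, the first term in line 5 contributes a variance of at most $8n^2/k^3$. By Lemmas 2 and 3, each landmark estimate has variance at most $20n/k^2$. Lemma 1 gives the mean. See Appendix A.4 for details. ∎

### 4.4. Practical considerations

**Finite precision.** Algorithm 1 saves $O(nk)$ real numbers, but their range can be exponential in $1/\lambda$. We remove this dependence by representing the flows on a maximum spanning tree.

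**Theorem 5 (Upper bound).** *For $n\ge2$ and $n^{-1/2}\le\varepsilon\le1$, there is an $(M,0)$-scheme with*
$$M=O\bigl(n^{5/3}\varepsilon^{-2/3}\log n\bigr)$$
*whose estimates of $u$ and $v$ are unbiased and have variance at most $\varepsilon^2$ in every coordinate, whenever $\|G\|_\infty\le1$. The implied constant is absolute.*

By Chebyshev's inequality and a Chernoff bound, the coordinatewise median of $O(\log n)$ independent copies is within $2\varepsilon$ in all coordinates with probability at least $1-1/n$.

**Computation cost.** In real arithmetic, two matrix inversions give all the potentials $\phi_s$ and $\phi_s^Z$, so the forward procedure needs $O(n^3)$ operations once $P$ is known. The backward procedure needs only $O(nk)$, because $\tilde x(z)$ is the inner product of $\phi_z$ with the signed row and column sums of the sparse matrix $\omega\odot P\odot G$.

**Approximate plans.** Only the positivity of $P$ is used. Applied to a Sinkhorn iterate, the scheme estimates the solution of (1) at that iterate with the same guarantee.

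## 5. Lower bounds

We first construct the hard plans. We then show that Theorem 5 is optimal up to its logarithm, and finally treat the two cases that need quadratic resources.

### 5.1. Hard instances

Let $n$ be large and $n^{-1/2}\le\varepsilon\le1$. Let $D$ be the largest power of two not exceeding $(n/\varepsilon)^{2/3}/50$, and put $h=2\lfloor n/(20D)\rfloor$. Since $D\le n/50$,
$$\frac n{20}\le Dh\le\frac n{10},\qquad h^2\ge\frac{n^2}{400D^2}\ge256D\varepsilon^2. \tag{5}$$

**Plans.** On the index set $\{1,\dots,n\}$, choose a center and attach $2D$ disjoint paths with $2h$ vertices each. We call this tree the *spider* and label its legs $(d,+)$ and $(d,-)$ for $1\le d\le D$. The other $m=n-1-4Dh\ge n/2$ indices are *observers*.

An instance is specified by a sign $X_{id}\in\{\pm1\}$ and a position $\xi_{id}\in\{1,\dots,h\}$ for each observer $i$ and each $d$. We *link* $i$ to the vertex at distance $h+\xi_{id}$ from the center on the leg $(d,X_{id})$. With $\eta=n^{-6}$, set
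$$W_{ij}=\begin{cases}1&\text{if }\{i,j\}\text{ is a spider edge},\\ \eta&\text{if }\{i,j\}\text{ is a link},\\ \eta^2&\text{for all other }i\ne j.\end{cases}$$
Let $P_{ij}=W_{ij}/n^2$ for $i\ne j$, and $P_{ii}=1/n-\sum_{j\ne i}P_{ij}\ge n^{-2}$. This symmetric matrix has uniform marginals. It is the plan of $C=-\lambda\log P$, whose entries lie in $[0,14\lambda\log n]$.

**Losses.** Given $\sigma\in\{\pm1\}^D$, assign the height $\psi=\pm\sigma_d\min(t,h)$ to the vertex at distance $t$ on the leg $(d,\pm)$. The center and the observers have height zero. We use the linear loss with gradient
$$G^\sigma_{ij}=\sin\bigl(\tfrac\pi2(\psi_i-\psi_j)\bigr).$$
This matrix is antisymmetric and has rank at most two. It equals $\psi_i-\psi_j$ on spider edges, and it vanishes on links because $h$ is even.

**Lemma 6.** *For $G=G^\sigma$, there is a constant $c$ such that every observer $i$ satisfies*
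$$\Bigl|u_i-c-\frac hD\sum_{d=1}^DX_{id}\sigma_d\Bigr|\le\frac4{n^2}.$$

### 5.2. Memory and recomputation

By Lemma 6, an accurate backward pass approximates the product $X\sigma$. Recovering a sign by look-ups is expensive, because its link is hidden among $h$ positions. This gives our main result.

**Theorem 7 (Lower bound).** *There are absolute constants $c,n_0>0$ such that, for $n\ge n_0$ and $n^{-1/2}\le\varepsilon\le1$, every $\varepsilon$-accurate $(M,T)$-scheme satisfies*
$$M+n\log_2n\ \ge\ c\,\min\Bigl\{n^{5/3}\varepsilon^{-2/3},\ \frac{n^3}{T}\Bigr\},$$
*where $n^3/0=\infty$. This holds for any fixed $\lambda>0$, even if accuracy is required only for uniform marginals, costs in $[0,14\lambda\log n]$, and matrices $G$ of rank at most two.*

Thus up to $n^{4/3}\varepsilon^{2/3}$ look-ups leave the order of the lower bound unchanged. At the other extreme, a layer that saves only $O(n\log n)$ bits must look up $\Omega(n^2/\log n)$ entries.

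The bound also applies in the Euclidean norms used in [7, Theorem 5]. Setting $G^\sigma$ to zero outside the spider edges changes no step of the proof and gives $\|G^\sigma\|_F^2=4Dh\le n$. Hence the inequality of Theorem 7 holds for every scheme that guarantees $\mathbb E\|\hat u-u\|_2^2\le\varepsilon^2\|G\|_F^2$ for all $G$.

### 5.3. Deterministic schemes and cost gradients

The saving in Theorem 5 requires both randomization and the restriction to marginal gradients.

**Theorem 8.** *Let $n$ be a sufficiently large multiple of four. An $(M,T)$-scheme satisfies $M+T=\Omega(n^2)$ in each of the following cases:*

*(a) It is deterministic and $\frac18$-accurate.*

*(b) It estimates $\nabla_C\ell$ with expected $\ell_1$ error at most $1/(16\lambda)$ whenever $\|G\|_\infty\le1$.*

*Both bounds hold even for uniform marginals and plans whose entries differ by a factor of at most three.*

## 6. Conclusion

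We determined, up to a logarithm, how much a general Sinkhorn layer must remember in order to differentiate its marginals without look-ups. For bounded loss gradients and $n^{-1/2}\le\varepsilon\le1$, the answer is $n^{5/3}\varepsilon^{-2/3}$ bits. The quadratic memory of [7] can therefore be improved by a factor of about $n^{1/3}$ at constant error, and no further. Its exponent is already optimal at error $n^{-1/2}$, and at small constant error for deterministic schemes and for cost gradients.

**Limitations.** The bounds are worst-case statements about additive error. They do not rule out smaller memory for costs with a short description, such as distances between low-dimensional points. A factor of $\log n$ remains between Theorems 5 and 7, and we do not know whether the term $n^3/T$ is tight between its two extremes. We have not optimized constants or evaluated Algorithm 1 experimentally.

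## A. Proofs

### A.1. Proof of Lemma 1

Equation (1) says that $Lx$ equals the row sums of $P\odot G$ on rows, and the negated column sums on columns. Hence $\langle f_s^Z,G\rangle=\langle\phi_s^Z,Lx\rangle$. By the symmetry of $L$ and (3), this equals $x(s)-\sum_z\mu_s^Z(z)x(z)$. The last claim follows from $x(o)=0$. ∎

### A.2. Proof of Lemma 2

Fix $y\notin Z$, and let $\theta_y=\mu_s^{Z\cup\{y\}}(y)$ be the probability that the walk from $s$ visits $y$ before $Z$. Then
$$\phi_s^Z=\phi_s^{Z\cup\{y\}}+\theta_y\phi_y^Z,$$
because both sides vanish on $Z$ and, by (3), have the same Laplacian outside $Z$. The first term on the right is nonnegative and vanishes at $y$. The second is maximal at $y$. For every neighbor $y'$, we obtain
$$P_{yy'}\bigl(\phi_s^Z(y)-\phi_s^Z(y')\bigr)\le\theta_y|f_y^Z(yy')|,\qquad\text{where}\quad\sum_{y'\sim y}|f_y^Z(yy')|=1. \tag{6}$$
On an edge with nonzero flow, the endpoint of higher potential lies outside $Z$. So (6) applies to every such edge.

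(a) Taking $Z=\{o\}$ in (6) gives $|f_s(e)|\le\pi_e$. Each vertex other than $o$ contributes $1$ to $\sum_e\pi_e$, and the terms $n^{-2}$ contribute $1$ in total.

(b) Let $K\le2n$ be the number of distinct vertices that the walk visits before $Z$. Summing (6) over the edges with nonzero flow gives
$$\|f_s^Z\|_1\le\sum_{y\notin Z}\theta_y=\mathbb E[K\mid Z].$$
The unstopped walk is independent of $Z$ and almost surely visits every vertex. The event $K\ge t$ requires all $k$ random landmarks to miss its first $\lceil t\rceil$ distinct vertices. Therefore $\Pr(K\ge t)\le e^{-tk/(2n)}$, and Jensen's inequality yields
$$\mathbb E\|f_s^Z\|_1^2\le\mathbb EK^2\le\int_0^\infty2te^{-tk/(2n)}\,dt=\frac{8n^2}{k^2}.\qquad∎$$

### A.3. Proof of Lemma 3

Write $\phi=\phi_s$ and $f=f_s$, and sort $V$ by decreasing potential. Across the cut defined by a prefix of this order, all flow leaves the prefix. Since $L\phi=\delta_s-\delta_o$,
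$$\sum_{e\text{ in the cut}}|f(e)|\le1. \tag{7}$$
Split the order into $\lceil4n/k\rceil\le5n/k$ consecutive groups of at most $k/2$ vertices. By (7), the total flow on edges between different groups is at most the number of groups. It remains to show that the light edges inside one group $U$ carry a total of at most $3$.

Let $\alpha$ and $\beta$ be the smallest and largest potentials in $U$. For $y\in U$, put
$$r(y)=\min\{\phi(y)-\alpha,\ \beta-\phi(y)\},$$
and let $w(y)$ be the $k$-th largest conductance at $y$. At least $k/2$ of the edges marked by $y$ leave $U$. Their other endpoints have potential at least $\beta$ or at most $\alpha$, so each carries at least $w(y)r(y)$. Applying (7) at the two ends of $U$ gives
$$\frac k2\sum_{y\in U}w(y)r(y)\le2. \tag{8}$$

Now divide $U$ according to whether $\phi>(\alpha+\beta)/2$. The edges between the two parts lie in one prefix cut and carry at most $1$. For a light edge $yy'$ within one part, label the endpoints so that $r(y)\ge r(y')$. Then $P_{yy'}\le w(y)$ and $|\phi(y)-\phi(y')|=r(y)-r(y')$, so
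$$|f(yy')|\le w(y)r(y).$$
Each $y$ has at most $k/2$ neighbors in $U$. By (8), these edges carry at most $2$ in total. ∎

### A.4. Proof of Theorem 4

Condition on $Z$. Since $\mathbb E\omega_e=1$, Lemma 1 gives $\mathbb E\tilde x(z)=x(z)$. The random part of $\tilde x(z)$ is a sum over $2nk$ independent draws. Bounding the variance of each by its second moment, and using Lemmas 2(a) and 3, we get
$$\operatorname{Var}\tilde x(z)\le2nk\sum_{e\ \mathrm{light}}\frac{\pi_e}{2n}\frac{f_z(e)^2}{k^2\pi_e^2}\le\frac1k\sum_{e\ \mathrm{light}}|f_z(e)|\le\frac{20n}{k^2}.$$
By Jensen's inequality, the same bound holds for the convex combination in line 5.

The first term of line 5 is conditionally independent of the second. It has mean $\langle f_s^Z,G\rangle$ and variance at most $\|f_s^Z\|_1^2/k$. Lemma 1 now gives $\mathbb E[\hat x(s)\mid Z]=x(s)$. Averaging over $Z$ with Lemma 2(b), and using $k\le n$,
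$$\operatorname{Var}\hat x(s)\le\frac{8n^2}{k^3}+\frac{20n}{k^2}\le\frac{28n^2}{k^3}.\qquad∎$$

### A.5. Proof of Theorem 5

Let $k$ be the smallest even integer with $k^3\ge56n^2/\varepsilon^2$. If $k\le n$, Algorithm 1 has variance at most $\varepsilon^2/2$. If $k>n$, we instead take $Z=V$ and declare all edges heavy, which gives exact values. In both cases it suffices to encode the state in $O(nk\log n)$ bits, with an unbiased rounding error of at most $\varepsilon/2$.

Sort the edges by decreasing conductance, and let $\mathcal F$ be the spanning tree that Kruskal's algorithm builds from this order. Every edge $t$ on the tree path between the endpoints of $e$ either equals $e$ or precedes it. Adding potential differences along this path gives
$$f_z(e)=\sum_{t\in\operatorname{path}(e)}\pm\frac{P_e}{P_t}f_z(t), \tag{9}$$
with signs determined by the tree.

List the edges of $\mathcal F\cup\operatorname{supp}\omega$ in sorted order. We save this list, which of its edges are heavy or in $\mathcal F$, the counts $N_e$, the set $Z$, and the samples and signs from line 2. In place of the real numbers of Algorithm 1, we save:

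- the ratio of each conductance in the list to the preceding one;
- the values $f_z(t)$ for $z\in Z$ and $t\in\mathcal F$;
- the values $\mu_s^Z(z)$ and $\|f_s^Z\|_1/(2n)$;
- the values $1/(n^2\pi_e)$ for sampled light edges.

There are $O(nk)$ such numbers. They all lie in $[-1,1]$, by (6), Lemma 2 and the definitions.

Each ratio in (9) is a product of distinct saved ratios. Substituting (9) into lines 4 and 5 therefore writes $\hat x(s)$ as a polynomial in the saved numbers that has degree at most one in each of them. It has one monomial from the first term of line 5 and at most one for each triple $(z,e,t)$, so at most $5n^4$ in total. Each monomial has at most $n^2+2\le2n^2$ factors. Since $N_e\le2nk$, its coefficient has modulus at most $2n^3$.

Round each saved number, independently and without bias, to a neighboring multiple of $1/(40n^{10})$. This takes $O(\log n)$ bits per number. By multilinearity, the output keeps its conditional mean. It changes by at most
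$$\frac{5n^4\cdot2n^2\cdot2n^3}{40n^{10}}=\frac1{2n}\le\frac\varepsilon2.$$
The total variance is at most $\varepsilon^2/2+\varepsilon^2/4$. ∎

### A.6. Proof of Lemma 6

Consider the equations
$$\sum_{j\ne i}W_{ij}R_{ij}=0\quad\forall i,\qquad R_{ij}:=u_i-u_j-G_{ij}. \tag{10}$$
They form a Laplacian system on a connected graph. Its right-hand side sums to zero because $W$ is symmetric and $G$ is antisymmetric, so it has a solution. For the same reason, $(u,-u)$ then solves (1). Up to a constant, the gradient is thus the solution of (10) that vanishes at the center.

Let $u^0=\psi$ on the spider. For an observer $i$, let $u_i^0$ be the average height of its $D$ linked vertices, which is $\frac hD\sum_dX_{id}\sigma_d$. Put $\Delta=u-u^0$ and $B=2\|\Delta\|_\infty+n$. Since $2h+1\le n$, we have $|R_{ij}|\le B$ for all $i,j$.

On a spider edge, $R_{ij}=\Delta_i-\Delta_j$. Sum (10) over the part of the leg beyond this edge. The internal terms cancel, and all other outgoing edges have weight at most $\eta$. Hence $|\Delta_i-\Delta_j|\le\eta n^2B$, and so $|\Delta|\le\eta n^3B$ throughout the spider.

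At an observer $i$, we have $G_{ij}=0$ on links. Equation (10) gives
$$\Bigl|\sum_{j\text{ linked to }i}(\Delta_i-\Delta_j)\Bigr|=\Bigl|\sum_{j\text{ linked to }i}R_{ij}\Bigr|\le\eta nB.$$
Altogether, $\|\Delta\|_\infty\le2\eta n^3B=2n^{-3}(2\|\Delta\|_\infty+n)$. It follows that $\|\Delta\|_\infty\le4/n^2$. ∎

### A.7. Proof of Theorem 7

We use the small-ball inequality of Latała et al. [11], in the form of [16, Corollary 2.4]. If $\zeta$ has independent uniform signs as entries, then for every nonzero matrix $A$ and every vector $y$,
$$\Pr\bigl(\|A\zeta-y\|_2<\tfrac12\|A\|_F\bigr)\le2\exp\bigl(-c_0\|A\|_F^2/\|A\|_{\mathrm{op}}^2\bigr), \tag{11}$$
where $c_0>0$ is absolute.

If $T>n^2/640$, the theorem is trivial because of the term $n\log_2n$. Otherwise put
$$q=\min\{D,\lfloor n^2/(640T)\rfloor\}\ge1.$$
By (5) and $m\ge n/2$, we have $qT\le mDh/16$. Draw all signs $X_{id}$ and positions $\xi_{id}$ independently and uniformly.

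**(a) The scheme approximates many products.** Let $\Sigma\in\{\pm1\}^{D\times q}$ consist of $q$ columns of a Hadamard matrix, which exists because $D$ is a power of two. Let $Q=I_m-\frac1m\mathbf 1\mathbf 1^\top$ and $Y=QX\Sigma$.

Run the backward procedure on $G^\sigma$ for each column $\sigma$ of $\Sigma$, always with the same saved string and seed. Restrict each output to the observers and multiply it by $\frac DhQ$. These vectors are the columns of a matrix $\hat Y$. By (4), Lemma 6 and (5), and since $4/n^2\le\varepsilon$,
$$\mathbb E\|\hat Y-Y\|_F^2\le q\,\frac{D^2}{h^2}\,4n\varepsilon^2\le\frac{mDq}{32}.$$
By Markov's inequality, we can fix a seed for which
$$\|\hat Y-Y\|_F^2<\frac{mDq}{16} \tag{12}$$
holds with probability at least $1/2$ over $(X,\xi)$.

**(b) Removing the saved state.** Call the saved string together with the diagonal of $P$ the *advice*. The diagonal is determined by the number of links at each spider vertex, so the advice takes at most $2^Mn^n$ values.

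Each fixed value of the advice defines a procedure on all instances. It performs the $q$ runs with the given string, answers diagonal look-ups from the given diagonal, and answers all other look-ups truthfully. A run that does not produce an output within $T$ look-ups is assigned the output zero. On instances whose advice is the fixed value, this procedure returns $\hat Y$. We will show that each such procedure satisfies (12) only with very small probability.

An off-diagonal entry depends on the instance only if it joins an observer $i$ to a vertex at distance $h+t$ on a leg $(d,\pm)$, with $1\le t\le h$. Such a look-up can be answered by a *test* of the pair $(i,d)$. The test reports whether $\xi_{id}=t$, and reveals $X_{id}$ if so. We call a positive answer a *hit*. We may assume that no test is repeated and that no pair is tested after a hit.

The instances consistent with any sequence of test results form a product set. Conditionally on the results, the unrevealed signs are therefore independent and uniform, and each unknown position is uniform on its untested values.

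**(c) Half of the signs stay hidden.** Call a test *early* if it is among the first $h/2$ tests of its pair. Given the past, it is a hit with probability at most $2/h$. The number $N$ of early hits thus satisfies
$$\mathbb E2^N\le(1+2/h)^{qT}\le e^{mD/8},$$
and so
$$\Pr(N\ge3mD/8)\le(e/8)^{mD/8}\le e^{-mD/8}.$$
Every other hit uses more than $h/2$ tests of its pair, so there are at most $2qT/h\le mD/8$ of them. With probability at least $1-e^{-mD/8}$, at least $mD/2$ signs remain hidden.

**(d) The hidden signs cannot be predicted.** Condition on a complete sequence of test results that leaves at least $mD/2$ signs hidden. The output is now fixed, while $Y$ is an affine function of the hidden signs.

The linear part $A$ of this function is a restriction of $X\mapsto QX\Sigma$, so $\|A\|_{\mathrm{op}}^2\le D$. Each of its columns has squared norm $(1-1/m)q\ge q/2$, so $\|A\|_F^2\ge mDq/4$. By (11), the conditional probability of (12) is at most $2e^{-c_0mq/4}$.

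A union bound over the advice gives
$$\frac12\le2^Mn^n\bigl(e^{-mD/8}+2e^{-c_0mq/4}\bigr).$$
Since $q\le D$ and $m\ge n/2$, this implies $M+n\log_2n=\Omega(nq)$. Finally, $q=\Omega(\min\{(n/\varepsilon)^{2/3},n^2/T\})$. ∎

### A.8. Proof of Theorem 8

Let $r=n/2$ and $J=\begin{pmatrix}1&-1\\-1&1\end{pmatrix}$. For $B\in\{\pm1\}^{r\times r}$, take
$$P=n^{-2}\bigl(\mathbf 1\mathbf 1^\top+\tfrac12B\otimes J\bigr),\qquad C=-\lambda\log P.$$
The marginals are uniform, and each look-up reveals one entry of $B$. Fix $\chi\in\{\pm1\}^r$ with zero sum.

The *record* of a run consists of the saved string, the set of inspected entries of $B$, and their values. Let $H$ be the binary entropy. If $M+T\le\gamma r^2$ with $\gamma\le1/2$, there are at most $2^{(2\gamma+H(\gamma))r^2}$ records.

In both cases we will assign a sign matrix to each record, such that at least half of all $B$ lie within Hamming distance $r^2/4$ of the matrix assigned to their record. Counting then gives
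$$2^{r^2-1}\le2^{(2\gamma+H(\gamma)+H(1/4))r^2}.$$
As $H(1/4)<1$, this fails for a small constant $\gamma$ and large $n$, which proves the theorem.

**(a)** Let the record of $B$ be that of the run with $G_B=(\operatorname{diag}(\chi)B)\otimes J$.

We first compute the gradient for $G=G_B$ on an arbitrary instance $B'$. The row and column sums of $P\odot G$ are constant on the index pairs defined by the $2\times2$ blocks. On vectors that are constant on these pairs, $P$ and $P^\top$ act as $n^{-2}\mathbf 1\mathbf 1^\top$. Hence (1) is solved by
$$u_i=n\sum_jP_{ij}G_{ij},\qquad v_j=n\sum_iP_{ij}G_{ij}-\langle P,G\rangle.$$
For $i$ in the $I$-th pair, this gives $u_i=\chi_I(\frac12-\rho_I)$, where $\rho_I$ is the fraction of entries in which the $I$-th rows of $B$ and $B'$ differ.

If $B$ and $B'$ have the same record, the run with $G_B$ is identical on the two instances. By (4), the vector $(\chi_I\rho_I)_I$ is then within root-mean-square distance $1/4$ of a constant vector. Taking its inner product with $\chi$ yields $\frac1r\sum_I\rho_I\le1/4$. We can therefore assign to each record any one matrix that produces it.

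**(b)** Use the fixed matrix $G=(\chi\chi^\top)\otimes(\mathbf 1_2\mathbf 1_2^\top)$. All row and column sums of $P\odot G$ vanish, so $u=v=0$. By (2), $\nabla_C\ell=-\lambda^{-1}P\odot G$.

Each $2\times2$ block of this gradient takes one of two values, according to the corresponding sign of $B$. These values have $\ell_1$ distance $1/(\lambda r^2)$. Guess each sign by choosing the value nearer to the estimate. A wrong guess requires an error of at least $1/(2\lambda r^2)$ on its block, so the expected number of wrong guesses is at most $r^2/8$.

By Markov's inequality, some seed gives at most $r^2/4$ wrong guesses for at least half of all $B$. With this seed fixed, the guess is a function of the record, as required. ∎
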